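\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{scheme}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathcal{T}}
\newcommand{\dt}{{\Delta t}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spr}{\operatorname{spr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}

\begin{document}

\title{A Sharp Terminal Weight Condition for Model Predictive Consensus of
Linear Multi-agent Systems under General Convex Constraints}
\author{Claude}
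\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies model predictive control (MPC) for consensus of
heterogeneous linear agents with quadratic costs, in which the inputs and the
common equilibrium are optimized together. The usual Lyapunov inequality on
the terminal weight is replaced by a strictly weaker linear matrix inequality
(LMI), which each agent checks from its own model. Given initial feasibility
and an admissible invariant terminal set, the LMI guarantees exponential
convergence to one fixed equilibrium for all closed convex constraints,
including coupled ones. Consensus persists under feasible inexact solutions
whose errors vanish. The main result is a converse that holds for every agent
model with a stabilizing terminal gain. When the model may be repeated along
arbitrarily many axes, and the constraints may tie the state to the input and
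to the equilibrium, the LMI is necessary for uniform exponential decay of the
optimal cost, and it determines the worst-case rate exactly. If this rate
exceeds one, suitable local constraints keep two such agents on a periodic
orbit without consensus. Analytical examples measure the gap between the two
terminal conditions.
\end{abstract}

\section{Introduction}

In many cooperative tasks, agents with different dynamics must settle on a
common state while respecting limits on their states and inputs. Model
predictive control (MPC) suits such tasks, because it can choose the common
state together with the inputs that lead to it. Keviczky and Johansson
\cite{KJ} analyzed a scheme of this kind with a terminal equality constraint
and proved convergence to the set of equilibria. Later schemes
\cite{Hirche,Koehler1} use the artificial references of tracking MPC
\cite{Limon} and penalize their disagreement. The framework of
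\cite{Koehler2} covers nonlinear agents, coupling constraints and periodic
tasks. It keeps the references strictly inside the constraints and penalizes
their change between updates. Switching networks are treated in \cite{Han}.

The work closest to this paper is that of Bai, Liu, Wang and Duan \cite{Bai},
who require the agents to share one admissible equilibrium at every update.
Their closed-loop result \cite[Theorem~2]{Bai} gives recursive feasibility and
$x_i-x_j\to\mathbf 0$. It assumes exact optimization, separate local state and
input constraints, invariant terminal sets, and a Lyapunov inequality for each
terminal weight. Optimization errors and coupled constraints are left open
there. A subsequent robust design \cite{Jia} obtains practical consensus for
identified first- and second-order agents.

A Lyapunov inequality on the terminal cost is also assumed in
\cite{Koehler1,Koehler2,Han}, as is customary in MPC \cite{Mayne}. Its purpose
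is to make the optimal cost decrease, and the weaker terminal conditions of
\cite{Lean} retain this mechanism. Terminal ingredients can instead be traded
for a long horizon \cite{Boccia}, whose length then depends on the constraints
and the initial states. A third approach turns the optimality conditions of
the controller into sufficient stability tests
\cite{Primbs,Heath,Lovaas,Korda}. No exact test can cover every individual
linear MPC problem, since global stability is undecidable \cite{Lofberg}.
However, the inequality of \cite{Bai} does not refer to an individual problem:
it certifies an agent for all admissible constraints at once. It is therefore
natural to ask exactly which agents admit such a certificate.

This paper answers the question for uniform exponential convergence. Its
contributions are the following.
\begin{enumerate}
\item An index $r_i$ is assigned to each agent, and $r_i<1$ is shown to be
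equivalent to a local linear matrix inequality (LMI). The inequality of
\cite{Bai} implies this LMI, but can demand a terminal weight that is larger
by an arbitrary factor.
\item Theorem~2 of \cite{Bai} is extended to agents with $r_i<1$, to coupled
closed convex constraints, and to feasible inexact solutions with vanishing
errors. With exact solutions the agents converge exponentially to one fixed
equilibrium, with constants that depend on neither the constraints nor the
number of agents of each model. No interior point assumption is used.
\item A converse is proved for every model with a stabilizing terminal gain.
Over all multi-axis versions of the model and all admissible convex
constraints, which may mix states with inputs and equilibria, the worst-case
decay rate is exactly $r_i$, and consensus can fail whenever $r_i>1$. For the
narrower constraint class of \cite{Bai}, only sufficiency is claimed for each
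model.
\end{enumerate}

\textbf{Notation:} The conjugate transpose is written $(\cdot)^*$, the
spectral radius $\spr(\cdot)$, and the indicator of a statement $\ind{\cdot}$.
Vectors are stacked by $\col\{\cdot\}$. For $M>\mathbf 0$, we put
$\|w\|_M^2=w^*Mw$, and $\|S\|_M$ is the induced norm of a matrix $S$. The
complexification of a real subspace $\mathcal D$ is $\mathcal D_{\C}$.

\section{Preliminaries and Problem Formulation}

\subsection{Problem Statement}

Consider $N$ agents
\begin{align}
x_i(t+1)=A_ix_i(t)+B_iu_i(t),\qquad i=1,\ldots,N,\label{dyn}
\end{align}
where $x_i\in\R^n$, $u_i\in\R^m$, and $B_i$ has full column rank. The vectors
$X=\col\{x_i\}$ and $U=\col\{u_i\}$ must satisfy $(X(t),U(t))\in\mathcal C$.
Put $D_i=(B_i^\top B_i)^{-1}B_i^\top(I-A_i)$, and let $\mathcal E_i$ be a
subspace of equilibria of agent $i$, so that
\begin{align}
A_iz+B_iD_iz=z,\qquad z\in\mathcal E_i.\label{equil}
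\end{align}
The goal is to steer all states to one point of $\bigcap_i\mathcal E_i$, which
is not specified in advance.

\begin{definition}
The \emph{model} of agent $i$ is
$\mathcal M_i=(A_i,B_i,Q_i,R_i,P_i,K_i,\mathcal E_i)$, where the weights
$Q_i,R_i,P_i$ are positive definite and the terminal gain $K_i$ makes
$F_i=A_i+B_iK_i$ Schur stable.
\end{definition}

\subsection{MPC-based Problem Formulation}

Fix a horizon $\T$ and a control period $1\le\dt\le\T$, and let
$t_k=t_0+k\dt$. On a connected graph, the consensus constraint of \cite{Bai}
makes all local copies of the equilibrium equal, so a single variable $z$ is
used here. The cost of agent $i$ is
\begin{align}
J_i(\mathbf u_i,z)={}&\sum_{l=0}^{\T-1}\big(\|x_i(l)-z\|_{Q_i}^2
+\|u_i(l)-D_iz\|_{R_i}^2\big)\nonumber\\
&+\|x_i(\T)-z\|_{P_i}^2,\label{cost}
\end{align}
where $x_i(l)$ is predicted by \eqref{dyn} from the measured state $x_i(t_k)$
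and the inputs $\mathbf u_i=\col\{u_i(0),\ldots,u_i(\T-1)\}$.

\begin{problem}
At time $t_k$, minimize $\sum_iJ_i(\mathbf u_i,z)$ over
$\mathbf u_1,\ldots,\mathbf u_N$ and $z$, subject to
\begin{align*}
(X(l),U(l))\in\mathcal C\quad(0\le l<\T),\qquad (X(\T),z)\in\Omega.
\end{align*}
The optimal value is denoted by $\J^\star(t_k)$.
\end{problem}

\begin{assumption}\label{adm}
The sets $\mathcal C$ and
$\Omega\subseteq\R^{Nn}\times\bigcap_i\mathcal E_i$ are closed and convex. For
every $(X,z)\in\Omega$, the terminal law
\begin{align}
u_i=K_i(x_i-z)+D_iz\label{law}
\end{align}
gives $(X,U)\in\mathcal C$, and the next state $X^+$ satisfies
$(X^+,z)\in\Omega$.
\end{assumption}

The constraints are called \emph{local} if they read
$(x_i,u_i)\in\mathcal C_i$ and $(x_i,z)\in\Omega_i$ for all $i$. They are
called \emph{product constraints} if, in addition,
$\mathcal C_i=\mathcal X_i\times\mathcal U_i$ and
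$\Omega_i=\mathcal X_{i\T}\times\tilde{\mathcal Z}_i$.

\begin{scheme}
At each $t_k$, compute a feasible solution of Problem~1 and apply its first
$\dt$ inputs. The scheme is \emph{exact} if this solution is always the
optimal one.
\end{scheme}

\begin{remark}\label{source}
Theorem~2 of \cite{Bai} concerns the exact scheme with product constraints.
Its set conditions imply Assumption~\ref{adm} with
$\mathcal E_i=\operatorname{span}\tilde{\mathcal Z}_i$. With
$W_i=Q_i+K_i^\top R_iK_i$, its condition on the terminal weight is
\begin{align}
\sum_{h=0}^{\dt-1}\|F_i^he\|_{W_i}^2+\|F_i^{\dt}e\|_{P_i}^2
\le\|e\|_{P_i}^2\quad\text{for all }e.\label{old}
\end{align}
This inequality forces $F_i$ to be Schur stable. The present setting therefore
contains that of \cite{Bai}.
\end{remark}

\section{A Local Condition on the Terminal Weight}

\subsection{Design of the Test}

For a solution $(\mathbf u_i,z)$, put $e_l=x_i(l)-z$ and $v_l=u_i(l)-D_iz$. By
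\eqref{equil}, these errors obey $e_{l+1}=A_ie_l+B_iv_l$. They are thus
determined by the \emph{error plan}
\begin{align*}
w=\col\{e_0,v_0,\ldots,v_{\T-1}\}\in\R^{n+m\T},
\end{align*}
and $J_i=\|w\|_{M_i}^2$ for a matrix $M_i>\mathbf 0$. Continue the plan by
$v_l=K_ie_l$ for $l\ge\T$, and define the shift matrix $S_i$ by
\begin{align*}
S_iw=\col\{e_{\dt},v_{\dt},\ldots,v_{\dt+\T-1}\}.
\end{align*}
In the coordinates $e_0$ and $v_l-K_ie_l$, this matrix is block triangular.
One diagonal block is $F_i^{\dt}$ and the other is nilpotent, so
$\spr(S_i)=\spr(F_i)^{\dt}<1$.

A new optimization may change the inputs and the equilibrium, but not the
measured state. Its correction to the shifted plan therefore lies in
$\mathcal D_i=\mathcal E_i\times\R^{m\T}$. Let the columns of $E_i$ be a basis
of $\mathcal D_i$.

\begin{definition}
The \emph{index} $r_i$ of $\mathcal M_i$ is the largest modulus of a number
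$\lambda\in\C$ for which some complex $w\ne\mathbf 0$ satisfies
\begin{align}
d:=\lambda w-S_iw\in(\mathcal D_i)_{\C},\qquad
\re\,(\lambda w)^*M_id\le0.\label{index}
\end{align}
\end{definition}

Every eigenpair of $S_i$ satisfies \eqref{index}, and \eqref{index} implies
$|\lambda|\,\|w\|_{M_i}^2\le|w^*M_iS_iw|$. The solutions with $\|w\|_{M_i}=1$
thus form a nonempty compact set. Hence the largest modulus exists, and
\begin{align}
\spr(S_i)\le r_i\le\max_{\|w\|_{M_i}=1}|w^*M_iS_iw|.\label{range}
\end{align}
If $\mathcal E_i=\R^n$, the choice $\lambda=w^*M_iS_iw$ shows that the upper
bound is attained.

\subsection{Verification of the Test}

\begin{proposition}\label{prop:lmi}
Let $r>0$. Then $r_i<r$ if and only if there is a real matrix $H_i>\mathbf 0$
such that
\begin{align}
\begin{bmatrix}
S_i^\top H_iS_i-r^2H_i & S_i^\top(H_i-M_i)E_i\\
E_i^\top(H_i-M_i)S_i & E_i^\top(H_i-2M_i)E_i
\end{bmatrix}<\mathbf 0.\label{lmi}
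\end{align}
\end{proposition}

\begin{proposition}\label{prop:simple}
If, for all $e\in\C^n$,
\begin{align}
\sum_{h=0}^{\dt-1}\|F_i^he\|_{W_i}^2+2|e^*P_iF_i^{\dt}e|
\le2\|e\|_{P_i}^2,\label{simple}
\end{align}
then $r_i<1$ for every horizon $\T\ge\dt$. Condition \eqref{old} implies
\eqref{simple}.
\end{proposition}

\noindent\textbf{Proof.} Both propositions are proved in Appendix~A.\qed

\begin{remark}
The proposed terminal condition is \eqref{lmi} with $r=1$. It involves neither
the graph nor the constraint sets. Since $M_i$ is linear in $(Q_i,R_i,P_i)$ and
$S_i$ does not depend on these weights, they can be treated as additional
variables of the LMI.
\end{remark}

\section{Closed-loop Analysis}

\subsection{Sufficiency}

Let $M=\diag\{M_i\}$. At time $t_k$, denote by $w_k^\star$ the stacked error
plans of the optimal solution, and by $\hat w_k$ and $\hat z_k$ the stacked
error plans and the equilibrium of the applied solution. The optimization
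error is $\varepsilon_k=\|\hat w_k-w_k^\star\|_M$.

\begin{theorem}\label{thm:suff}
Let Assumption~\ref{adm} hold, let Problem~1 be feasible at $t_0$, and let
$\max_ir_i<r<1$. Take solutions $H_i$ of \eqref{lmi} and numbers
$\alpha,\beta>0$ with $\alpha M_i\le H_i\le\beta M_i$ for all $i$. Define
\begin{align*}
b_k=\sqrt{\frac{\beta}{\alpha}}\,\Big(r^k\sqrt{\J^\star(t_0)}
+\sum_{j=0}^kr^{k-j}\varepsilon_j\Big).
\end{align*}
Then Algorithm~1 has the following properties.
\begin{enumerate}
\item Problem~1 is feasible at every $t_k$, and $(X(t),U(t))\in\mathcal C$ for
all $t\ge t_0$.
\item For $t_k\le t<t_{k+1}$,
\begin{align}
\J^\star(t_k)\le b_k^2,\qquad
\sum_i\|x_i(t)-\hat z_k\|_{Q_i}^2\le b_k^2.\label{bound}
\end{align}
In particular, $x_i(t)-x_j(t)\to\mathbf 0$ if $\varepsilon_k\to0$.
\item If $\sum_k\varepsilon_k<\infty$, there is a point $z_\infty$ with
$(\mathbf 1\otimes z_\infty,z_\infty)\in\Omega$ such that
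$x_i(t)\to z_\infty$ and $u_i(t)\to D_iz_\infty$ for all $i$.
\item For the exact scheme, with $\bar s=\max_i\|S_i\|_{M_i}$ and
$t_k\le t<t_{k+1}$,
\begin{align*}
\sum_i\|x_i(t)-z_\infty\|_{Q_i}^2
\le\frac{\beta}{\alpha}\Big(\frac{1+\bar s}{1-r}\Big)^2r^{2k}\J^\star(t_0).
\end{align*}
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof.} See Appendix~B.\qed

\begin{remark}
By Remark~\ref{source} and Proposition~\ref{prop:simple},
Theorem~\ref{thm:suff} contains \cite[Theorem~2]{Bai}. It also covers the
distributed solver of \cite{Bai} when that solver is stopped early. Its
projected input iterates are locally feasible. Under product constraints they
form a feasible solution together with the optimal equilibrium, even if the
agents' copies of $z$ still differ. The error $\varepsilon_k$ is then at most a
constant times the error in the inputs.
\end{remark}

\begin{remark}
The proof of Theorem~\ref{thm:suff} converts optimality into a quadratic
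constraint and uses a storage function in place of the optimal cost. This
technique is established \cite{Primbs,Heath,Korda}, and the argument is
closest in spirit to the dissipativity approach of \cite{Lovaas}. The scaling
by $r$ follows \cite{Boczar}. The point here is that the resulting test splits
over the agents and has the converse given next.
\end{remark}

\subsection{Necessity}

The \emph{$\nu$-axis version} $\mathcal M^{(\nu)}$ of a model $\mathcal M$ is
obtained by replacing each matrix $Y$ by $I_\nu\otimes Y$ and $\mathcal E$ by
$\mathcal E^\nu$. A planar double integrator, for example, is the two-axis
version of a scalar one. Both \eqref{old} and \eqref{lmi} pass from
$\mathcal M$ to $\mathcal M^{(\nu)}$, the latter with one copy of $H$ per
axis.

\begin{theorem}\label{thm:nec}
Let $\mathcal M$ be any model, and let $r_\circ$ be its index. In each of the
following cases there exist an integer $\nu$, two agents with model
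$\mathcal M^{(\nu)}$, compact convex local constraints satisfying
Assumption~\ref{adm}, and a feasible initial state, for which the exact scheme
behaves as stated.
\begin{enumerate}
\item If $r_\circ>1$, the closed-loop trajectory is periodic and
$x_1(t_k)\ne x_2(t_k)$ for every $k$.
\item If $0<\rho<r_\circ$ and an integer $\bar k\ge1$ is given, then
$\J^\star(t_{\bar k})>\rho^{2\bar k}\J^\star(t_0)>0$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof.} See Appendix~C.\qed

\begin{corollary}\label{cor}
Fix $\T$, $\dt$ and finitely many models $\mathcal M_i$. The following
statements are equivalent.
\begin{enumerate}
\item For each model, \eqref{lmi} has a solution $H_i>\mathbf 0$ with $r=1$.
\item There are $c>0$ and $0<\rho<1$ such that the exact scheme satisfies
\begin{align}
\J^\star(t_k)\le c\,\rho^{2k}\J^\star(t_0),\qquad k\ge0,\label{uniform}
\end{align}
for every $\nu$, every network of agents with models among the
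$\mathcal M_i^{(\nu)}$, all constraints satisfying Assumption~\ref{adm}, and
every feasible initial state.
\end{enumerate}
When they hold, the infimum of the possible values of $\rho$ is $\max_ir_i$.
The same is true if only local constraints are allowed in 2).
\end{corollary}

\noindent\textbf{Proof.} By Proposition~\ref{prop:lmi}, statement 1) means
$\max_ir_i<1$. Theorem~\ref{thm:suff} then gives \eqref{uniform} for every
$\rho\in(\max_ir_i,1)$, since $\alpha$ and $\beta$ depend on neither $\nu$ nor
$N$. Conversely, suppose that \eqref{uniform} holds and that $\rho<\rho'<r_i$
for some $i$. Theorem~\ref{thm:nec} gives $(\rho')^{2k}<c\rho^{2k}$ for all
$k\ge1$, which is impossible. Hence $\max_ir_i\le\rho<1$.\qed

\begin{remark}
The sets in Theorem~\ref{thm:nec} mix states and inputs, the terminal sets tie
$z$ to the terminal state, and $\nu$ may be large. Necessity is not claimed for
a fixed $\nu$ or for product constraints, with one exception. If
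$\mathcal E=\{\mathbf 0\}$, the axes can be read as separate agents with coupled
constraints, so the converse holds for networks of copies of $\mathcal M$
itself. In the boundary case $r_i=1$, the bound \eqref{uniform} fails, but the
results do not decide whether asymptotic consensus holds.
\end{remark}

\begin{remark}\label{rem:product}
The threshold $1$ cannot be raised even for scalar agents with product
constraints. Take $A_i=2$, $B_i=R_i=P_i=1$, $Q_i=q$, $K_i=-2$ and $\T=\dt=1$,
with $\mathcal X_i=\mathcal X_{i\T}=[-1,1]$, $\mathcal U_i=[-2,2]$ and
$\tilde{\mathcal Z}_i=\{0\}$. The optimal input is $u_i=-x_i$, so no agent ever
moves. On the other hand,
$|w^*M_iS_iw|=|qe_0-2v_0||e_1|\le\sqrt{1+q/4}\,\|w\|_{M_i}^2$. By
\eqref{range}, $r_i\le\sqrt{1+q/4}$, and this bound tends to $1$ as $q\to0$.
\end{remark}

\section{Analytical Examples}

\subsection{Heterogeneous Linear Systems}

Consider the five agents of \cite[Section~V-A]{Bai},
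\begin{align*}
A_i=\begin{bmatrix}0&1&0\\0&0&1\\a_{i1}&a_{i2}&a_{i3}\end{bmatrix},\qquad
B_i=\begin{bmatrix}0\\0\\1\end{bmatrix},
\end{align*}
with $Q_i=0.1I$, $R_i=0.1$, $\T=8$, $\dt=2$, $\mathcal X_i=[-6,6]^3$ and
$\mathcal U_i=[-3,3]$. The coefficients tabulated there satisfy
$\sum_ja_{ij}^2\le0.5$ and $\sum_j|a_{ij}|\le1.2$. Let $P_i=pI$. Condition
\eqref{old} then fails for every $p>0$ and every gain, because the first entry
of $F_i^2e$ equals $1$ for $e=\col\{0,0,1\}$.

Now take $K_i=-[a_{i1},a_{i2},a_{i3}]$, so that $F_i$ is the nilpotent shift.
Then $W_i\le0.15I$, $\|F_i\|=1$ and $2|e^*F_i^2e|\le\|e\|^2$. Hence
\eqref{simple} holds for all $p\ge0.3$. Choose $\mathcal X_{i\T}=[-1,1]^3$ and
$\tilde{\mathcal Z}_i=\{\xi\mathbf 1:|\xi|\le1\}$. The terminal law is
$u_i=\xi+K_ix_i$. It satisfies $|u_i|\le2.2$, and it shifts the entries of
$x_i$ and appends $\xi$. Thus Assumption~\ref{adm} holds and
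Theorem~\ref{thm:suff} applies.

\subsection{Integrator Systems}

Let $A_i=B_i=1$, $\mathcal E_i=\R$, $Q_i=q$, $R_i=s$, $P_i=p$, $\dt=1$, and
$K_i=-\kappa$ with $0<\kappa\le1$. The index equals the upper bound in
\eqref{range}.

For $\T=1$, the shift $S_iw=(e_0+v_0)\col\{1,-\kappa\}$ has rank one and trace
$1-\kappa$. The numerical radius of a rank-one operator is half the sum of its
norm and the modulus of its trace. Therefore
\begin{align*}
r_i=\frac12\left(1-\kappa+
\sqrt{\frac{q+s\kappa^2+p(1-\kappa)^2}{p+qs/(q+s)}}\right).
\end{align*}
The condition $r_i<1$ and condition \eqref{old} become, respectively,
\begin{align*}
p>\frac{(q-s\kappa)^2}{4\kappa(q+s)}\qquad\text{and}\qquad
p\ge\frac{q+s\kappa^2}{\kappa(2-\kappa)}.
\end{align*}
When $q=s\kappa$, every positive terminal weight passes the new test, whereas
\eqref{old} requires $p\ge q$ for any gain.

A longer horizon can destroy the guarantee. Let $q=s=\kappa=1$, and take the
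plan with $e_l=l/\T$ and $v_l=1/\T$. Then
\begin{align*}
\|w\|_{M_i}^2-w^\top M_iS_iw=p-\frac12+\frac{3}{2\T}+\frac1{\T^2}.
\end{align*}
For $p=1/4$ this is negative when $\T\ge7$, so $r_i>1$. With this weight,
consensus holds under all admissible constraints for $\T=1$. For every
$\T\ge7$, it fails for some multi-axis integrators with compact convex local
constraints.

\section{Conclusion}

The Lyapunov inequality on the terminal weight in MPC-based consensus has been
replaced by a weaker local LMI. For linear agents with quadratic costs and
admissible convex constraints, the LMI gives exponential convergence to a fixed
equilibrium and bounds the effect of optimization errors. Over all such
constraints and all multi-axis versions of a model, it is necessary and
sufficient for uniform exponential decay of the cost. An exact condition for
product constraints in a fixed dimension remains open.

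\appendices

\section{Proofs of Propositions 1 and 2}

The agent index is omitted. We use the strict discrete-time
Kalman--Yakubovich--Popov lemma, which needs no controllability assumption.

\begin{lemma}[{\cite[Theorem~2]{Rantzer}}]\label{kyp}
Let $\mathsf A$ and $\mathsf B$ be real matrices, with $\mathsf A$ Schur
stable, and let $\Phi(w,\delta)$ be a Hermitian form with real coefficients.
Suppose that $\Phi(w,\delta)>0$ whenever $\delta\ne\mathbf 0$ and
$\omega w=\mathsf Aw+\mathsf B\delta$ for some $\omega\in\C$ with $|\omega|=1$.
Then there is a real symmetric $Y$ such that
\begin{align*}
(\mathsf Aw+\mathsf B\delta)^*Y(\mathsf Aw+\mathsf B\delta)-w^*Yw
<\Phi(w,\delta)
\end{align*}
for all $(w,\delta)\ne\mathbf 0$.
\end{lemma}

\noindent\textbf{Proof of Proposition~\ref{prop:lmi}.}
Inequality \eqref{lmi} states that
\begin{align}
\|Sw+d\|_H^2-r^2\|w\|_H^2<2\re\,(Sw+d)^*Md\label{diss}
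\end{align}
for all $(w,d)\ne\mathbf 0$ with $d\in\mathcal D_{\C}$. If it holds, every
solution of \eqref{index} satisfies $(|\lambda|^2-r^2)\|w\|_H^2<0$. Hence
$r_i<r$.

Conversely, let $r_i<r$. By \eqref{range}, $\mathsf A=S/r$ is Schur stable.
Put $\mathsf B=E/r$ and $\Phi=2\re\,(Sw+E\delta)^*ME\delta$. Suppose that
$\omega w=\mathsf Aw+\mathsf B\delta$ with $|\omega|=1$ and
$\delta\ne\mathbf 0$. Then $\lambda=r\omega$ satisfies
$\lambda w-Sw=E\delta\ne\mathbf 0$, so $w\ne\mathbf 0$. Since $|\lambda|>r_i$,
the inequality in \eqref{index} fails, that is, $\Phi>0$. Lemma~\ref{kyp} gives
\eqref{lmi} with $H=Y/r^2$. Setting $\delta=\mathbf 0$ yields
$\mathsf A^\top Y\mathsf A-Y<\mathbf 0$, and therefore $Y>\mathbf 0$.\qed

\smallskip
\noindent\textbf{Proof of Proposition~\ref{prop:simple}.}
For a complex plan $w\ne\mathbf 0$, put
$y_l=\col\{Q^{1/2}e_l,R^{1/2}v_l\}$. Then $\|y_{\T+h}\|^2=\|F^he_\T\|_W^2$ and
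\begin{align*}
w^*MSw=\sum_{l<\T}y_l^*y_{l+\dt}+e_\T^*PF^{\dt}e_\T.
\end{align*}
Choose $\omega$ with $|\omega|=1$ and $\bar\omega\,w^*MSw=|w^*MSw|$. Expanding
the squares verifies that
\begin{align*}
&2\|w\|_M^2-2|w^*MSw|\\
&\quad=\sum_{l<\dt}\|y_l\|^2+\sum_{l<\T}\|\omega y_l-y_{l+\dt}\|^2
+2\|e_\T\|_P^2\\
&\qquad-2\re\big(\bar\omega\,e_\T^*PF^{\dt}e_\T\big)
-\sum_{h<\dt}\|F^he_\T\|_W^2.
\end{align*}
By \eqref{simple}, the last three terms have a nonnegative sum. The first two
sums vanish together only if $y_l=\mathbf 0$ for all $l<\T$, which would give
$w=\mathbf 0$. Thus $|w^*MSw|<\|w\|_M^2$, and $r_i<1$ by \eqref{range}.
Finally, \eqref{old} implies \eqref{simple} because
$2|e^*PF^{\dt}e|\le\|e\|_P^2+\|F^{\dt}e\|_P^2$.\qed

\section{Proof of Theorem 1}

Let $S=\diag\{S_i\}$ and $H=\diag\{H_i\}$. For a fixed measured state, the
error plan is an injective affine function of the decision variables. The
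feasible error plans therefore form a closed convex set. When this set is
nonempty, $w_k^\star$ is its unique point of least $M$-norm.

Take the solution applied at $t_k$, remove its first $\dt$ inputs, append $\dt$
steps of \eqref{law}, and keep $\hat z_k$. By Assumption~\ref{adm}, the result
is feasible at $t_{k+1}$. This proves 1) by induction.

The error plan of this candidate is $S\hat w_k$. Put
$d=w_{k+1}^\star-S\hat w_k$. Optimality over a convex set gives
\begin{align}
(w_{k+1}^\star)^\top Md\le0.\label{vi}
\end{align}
For each agent, the first block of $d$ is the difference of two equilibria in
$\mathcal E_i$. Hence the part of $d$ that belongs to agent $i$ lies in
$\mathcal D_i$. Summing \eqref{diss} over the agents and using \eqref{vi} gives
$\|w_{k+1}^\star\|_H\le r\|\hat w_k\|_H$. Consequently,
\begin{align*}
\|\hat w_{k+1}\|_H&\le r\|\hat w_k\|_H+\sqrt\beta\,\varepsilon_{k+1},\\
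\|\hat w_0\|_H&\le\sqrt\beta\big(\sqrt{\J^\star(t_0)}+\varepsilon_0\big),
\end{align*}
and so $\|\hat w_k\|_M\le b_k$. Now $\|\hat w_k\|_M^2$ is at least
$\J^\star(t_k)$, and it contains the stage costs incurred for
$t_k\le t<t_{k+1}$. This proves \eqref{bound}. If $\varepsilon_k\to0$, then
$b_k\to0$, which completes 2).

Let $\bar Q=\sum_iQ_i$. For each agent, the first block of
$\hat w_{k+1}-S\hat w_k$ is $\hat z_k-\hat z_{k+1}$. Hence
\begin{align}
\|\hat z_{k+1}-\hat z_k\|_{\bar Q}\le\|\hat w_{k+1}-S\hat w_k\|_M
\le b_{k+1}+\bar sb_k.\label{drift}
\end{align}
If $(\varepsilon_k)$ is summable, so is $(b_k)$, and $\hat z_k$ converges to
some $z_\infty$. Since $\hat w_k\to\mathbf 0$, all predicted states tend to
$z_\infty$, and the predicted inputs of agent $i$ tend to $D_iz_\infty$. As
$\Omega$ is closed, 3) follows.

For the exact scheme, $b_{k+1}=rb_k$. Summing \eqref{drift} gives
$\|\hat z_k-z_\infty\|_{\bar Q}\le(r+\bar s)b_k/(1-r)$. Together with
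\eqref{bound} and the triangle inequality, this proves 4).\qed

\section{Proof of Theorem 2}

The proof prescribes a sequence of plans and then builds constraints under
which the controller selects them. Realizing a prescribed sequence in a high
dimension is an idea from the worst-case analysis of optimization methods
\cite{Taylor}, where cycles on roots of unity have also been used
\cite{Goujaud}. Here the dynamics are fixed, and one convex set must serve
every stage of every prediction. To achieve this, we add axes that carry small
signals marking the position along each plan.

States, inputs and equilibria on several axes are written as matrices with one
column per axis. Let $\mathcal R$ be the range of $[B,FB,\ldots,F^{n-1}B]$,
which is invariant under $A$ and $F$. Let $\mathcal I$ be either
$\{0,\ldots,L\}$ or $\mathbb Z/L\mathbb Z$, with $L\ge2$. A \emph{chain}
consists of trajectories $(x_{k,l},u_{k,l})_{l\ge0}$ of \eqref{dyn} and
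equilibria $z_k$ with columns in $\mathcal E$, for $k\in\mathcal I$, such that
\begin{align*}
u_{k,l}&=K(x_{k,l}-z_k)+Dz_k&&\text{for }l\ge\T,\\
x_{k+1,0}&=x_{k,\dt}&&\text{for }k,k+1\in\mathcal I.
\end{align*}
\emph{Plan $k$} of the chain is $(u_{k,0},\ldots,u_{k,\T-1},z_k)$, and its
\emph{shift} is $(u_{k,\dt},\ldots,u_{k,\dt+\T-1},z_k)$.

\begin{lemma}\label{real}
Consider a chain in which the columns of every $x_{k,\T}-z_k$ lie in
$\mathcal R$. There is a second chain, with zero equilibria and nonzero states
at all positions $(k,\dt)$, that has the following property. Multiply it by any
$\eta\ne0$, append it to the first chain as additional axes, and denote the
result by $(\tilde x_{k,l},\tilde u_{k,l},\tilde z_k)$. Then there are compact
convex sets $\mathcal C$ and $\Omega$ satisfying Assumption~\ref{adm} for one
agent such that, whenever $k-1,k\in\mathcal I$, the feasible solutions from
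$\tilde x_{k,0}$ are exactly the convex combinations of plan $k$ and the shift
of plan $k-1$.
\end{lemma}

\noindent\textbf{Proof.}
\emph{Step 1: the additional axes.}
Form a directed graph with nodes $(k,l)$, where $k\in\mathcal I$ and $l\ge0$,
and identify $(k+1,0)$ with $(k,\dt)$. The arc $[k,l]$ leads from $(k,l)$ to
$(k,l+1)$. Each node has at most one incoming arc. Call the arc $[k,l]$
\emph{free} if $l<\T$. Call the node $(k,l)$ \emph{marked} if $1\le l\le\T$,
and \emph{terminal} if $l\ge\T$. The marked nodes are exactly the heads of the
free arcs.

For a marked node $a$ and any node $b$, define
\begin{align*}
\sigma_a(b)=\sum_{\pi:\,a\to b}F^{|\pi|}B\in\R^{n\times m}.
\end{align*}
The sum runs over the directed walks from $a$ to $b$, including the empty walk
if $a=b$, and $|\pi|$ is the length of $\pi$. There is at most one such walk of
each length, so the sum converges. Along each arc $b\to b'$,
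\begin{align*}
\sigma_a(b')=A\sigma_a(b)+B\big(K\sigma_a(b)+\ind{b'=a}I_m\big).
\end{align*}
The indicator vanishes on arcs that are not free. Hence $\sigma_a$, with these
inputs, is a chain on $m$ axes with zero equilibria. The second chain consists
of all the $\sigma_a$.

Note that $\sigma_a(a)$ equals $B$ or $(I-F^{L\dt})^{-1}B$, so it is nonzero.
Every walk from $a$ to $b$ is a closed walk at $a$ followed by the shortest
walk to $b$. Therefore
\begin{align}
\sigma_a(b)\in\{\mathbf 0\}\cup\{F^h\sigma_a(a):h\ge1\},\qquad b\ne a.
\label{peak}
\end{align}

\emph{Step 2: linear functions of the state.}
For a marked node $a$, put $\phi_a=\sigma_a-F\sum_{a'}\sigma_{a'}$, where $a'$
runs over the heads of the free arcs leaving $a$. Since $\eta\ne0$, both
$\sigma_a$ and $\phi_a$ are linear functions of the augmented state. Sorting
the walks by their first arc shows that $\phi_a$ retains only the empty walk
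and the walks whose first arc is not free. Thus
\begin{align}
\phi_{(j,p)}(b)&=\ind{b=(j,p)}\,B,\qquad 1\le p<\T,\label{phi1}\\
\phi_{(j,\T)}(b)&=
\begin{cases}F^hB,&b=(j,\T+h),\ h\ge0,\\ \mathbf 0,&\text{otherwise}.\end{cases}
\label{phi2}
\end{align}
By hypothesis, $x_{j,\T}-z_j=\sum_{g<n}F^gBY_{j,g}$ for some matrices
$Y_{j,g}$. At a terminal node $b=(k,\T+h)$, \eqref{phi2} gives
\begin{align*}
x_{k,\T+h}-z_k&=F^h(x_{k,\T}-z_k)\\
&=\sum_{j\in\mathcal I}\sum_{g<n}F^g\phi_{(j,\T)}(b)\,Y_{j,g}.
\end{align*}
Hence there is a single linear map $\Lambda$ with
$\Lambda\tilde x_{k,l}=\tilde z_k$ for all $k$ and all $l\ge\T$. Put
$\Gamma x=K(x-\Lambda x)+D\Lambda x$ and
$c_{k,l}=\tilde u_{k,l}-\Gamma\tilde x_{k,l}$. Then $c_{k,l}=\mathbf 0$ for
$l\ge\T$.

\emph{Step 3: the constraint sets.}
Let $\mathcal X_f$ be the closed convex hull of the states $\tilde x_{k,l}$
with $l\ge\T$. It is compact, because $\tilde x_{k,l}\to\tilde z_k$ as
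$l\to\infty$. Define
\begin{align*}
\Omega&=\{(x,\Lambda x):x\in\mathcal X_f\},\\
\mathcal C&=\operatorname{conv}\big(\{(\tilde x_{k,l},\tilde u_{k,l}):l<\T\}
\cup\{(x,\Gamma x):x\in\mathcal X_f\}\big).
\end{align*}
Both sets are compact and convex. For $l\ge\T$, the map
$x\mapsto Ax+B\Gamma x$ sends $\tilde x_{k,l}$ to $\tilde x_{k,l+1}$. By
linearity and continuity, it maps $\mathcal X_f$ into itself and preserves
$\Lambda x$ there. So Assumption~\ref{adm} holds. Plan $k$, the shift of plan
$k-1$, and their convex combinations are feasible from $\tilde x_{k,0}$.

\emph{Step 4: no other solution is feasible.}
Take a feasible solution with states $x(t)$, inputs $u(t)$ and equilibrium $z$,
where $x(0)=\tilde x_{k,0}$. For $t<\T$, write $(x(t),u(t))$ as a convex
combination of the pairs $(\tilde x_{j,l},\tilde u_{j,l})$ with $l<\T$ and one
pair $(x',\Gamma x')$ with $x'\in\mathcal X_f$. Let $\mu_t[j,l]$ be the weights
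of the former. Since $x(\T)\in\mathcal X_f$, set $\mu_\T=0$.

For $1\le p<\T$, the function $\phi_{(j,p)}$ vanishes on $\mathcal X_f$ by
\eqref{phi1}. Applying it to both sides of $Ax(t)+Bu(t)=x(t+1)$ gives
\begin{align}
\mu_t[j,p-1]=\mu_{t+1}[j,p]+\ind{p=\dt}\,\mu_{t+1}[j+1,0],\label{flow}
\end{align}
where the last term is absent if $j+1\notin\mathcal I$. Backward induction from
$\mu_\T=0$ shows that $\mu_t[j,l]=0$ for $l<t$. In particular, the last term of
\eqref{flow} always vanishes, and so
\begin{align}
\mu_t[j,l]=\mu_0[j,l-t],\qquad t\le l<\T.\label{transport}
\end{align}

It remains to find $\mu_0$. Let $a=(k-1,\dt)$, which is the node $(k,0)$. Since
$F$ is Schur stable, there are a norm $|\cdot|$ on $\R^{n\times m}$ and
$\gamma<1$ with $|FY|\le\gamma|Y|$ for all $Y$. By \eqref{peak},
$|\sigma_a(b)|\le\gamma|\sigma_a(a)|$ for $b\ne a$. The representation of
$x(0)$ can therefore use only those free arcs that leave $a$, and it can use
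$\mathcal X_f$ only if $a$ is terminal, that is, if $\dt=\T$. Put
$\theta=\mu_0[k,0]$. If $\dt<\T$, then $\mu_0[k-1,\dt]=1-\theta$. In either
case all other $\mu_0[j,l]$ are zero. With \eqref{transport}, we obtain
\begin{align*}
u(t)-\Gamma x(t)=\theta c_{k,t}+(1-\theta)c_{k-1,t+\dt},\qquad 0\le t<\T.
\end{align*}
The combination of plan $k$ and the shift of plan $k-1$ with weights $\theta$
and $1-\theta$ obeys the same relation from the same initial state. The two
trajectories therefore coincide. So do their equilibria, because
$z=\Lambda x(\T)$.\qed

\begin{lemma}\label{harm}
Let $\spr(S)<\rho'<r_\circ$. For every $\lambda$ in some nonempty open arc of
the circle $|\lambda|=\rho'$, there is a $w$ that satisfies \eqref{index} with
strict inequality.
\end{lemma}

\noindent\textbf{Proof.}
Take a solution $(\lambda_0,w_0,d)$ of \eqref{index} with
$|\lambda_0|=r_\circ$. Then $d\ne\mathbf 0$, since $\lambda_0$ is not an
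eigenvalue of $S$. The function $f(\xi)=\re\,d^*M(I-\xi S)^{-1}d$ is harmonic
on a neighborhood of the disc $|\xi|\le1/\rho'$. It satisfies $f(0)>0$, and
$f(1/\lambda_0)\le0$ at an interior point. By the strong minimum principle, $f$
is negative at some boundary point, and hence on an open arc. For $1/\lambda$
in this arc, take $w=(\lambda I-S)^{-1}d$.\qed

\smallskip
\noindent\textbf{Proof of Theorem~\ref{thm:nec}.}
Suppose first that $r_\circ>\spr(S)$, which always holds in case 1). Choose
$(\lambda,w,d)$ by Lemma~\ref{harm}, together with $\mathcal I$, as follows.
\begin{itemize}
\item In case 1), let $\lambda\ne1$ be a root of unity, let $L$ be its order,
and let $\mathcal I=\mathbb Z/L\mathbb Z$.
\item In case 2), let $\lambda\ne1$ satisfy
$\max\{\rho,\spr(S)\}<|\lambda|<r_\circ$, and let
$\mathcal I=\{0,\ldots,\bar k+1\}$.
\end{itemize}
Let $(e_l,v_l)$ be the error trajectory of $w$. The first block of $d$ is
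$\lambda e_0-e_{\dt}\in\mathcal E_{\C}$. Put
$\zeta=(\lambda e_0-e_{\dt})/(1-\lambda)$ and
\begin{align*}
x_{k,l}=\lambda^k(e_l+\zeta),\quad u_{k,l}=\lambda^k(v_l+D\zeta),\quad
z_k=\lambda^k\zeta.
\end{align*}
The choice of $\zeta$ gives $x_{k+1,0}=x_{k,\dt}$. The real and imaginary parts
therefore form a chain on two axes, whose $k$th error plan is $\lambda^kw$.

This chain meets the hypothesis of Lemma~\ref{real}. Indeed, \eqref{equil}
gives $z=(I-F)^{-1}B(D-K)z\in\mathcal R$ for $z\in\mathcal E$. Since also
$e_{\dt}-F^{\dt}e_0\in\mathcal R_{\C}$, we have
$(\lambda I-F^{\dt})e_0\in\mathcal R_{\C}$. The matrix $\lambda I-F^{\dt}$ is
invertible and preserves $\mathcal R_{\C}$. Hence $e_0$, and then $e_\T$, lies
in $\mathcal R_{\C}$.

Apply Lemma~\ref{real}, and let $\tilde w_k$ be the error plan of the augmented
plan $k$. Write $M$ and $S$ also for their multi-axis versions, and put
$\tilde d_k=\tilde w_k-S\tilde w_{k-1}$. Costs and inner products are sums over
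the axes, so
\begin{align}
\|\tilde w_k\|_M^2&=|\lambda|^{2k}\|w\|_M^2+O(\eta^2),\label{size}\\
\tilde w_k^\top M\tilde d_k&=|\lambda|^{2k-2}\re\,(\lambda w)^*Md+O(\eta^2).
\label{slope}
\end{align}
As $\mathcal I$ is finite, \eqref{slope} is negative for all $k$ with
$k-1,k\in\mathcal I$ once $|\eta|$ is small. The feasible error plans from
$\tilde x_{k,0}$ are $\tilde w_k-\tau\tilde d_k$ with $0\le\tau\le1$. Their
cost is therefore minimized only at $\tau=0$, that is, by plan $k$.

Give agent 1 the chain and the sets obtained with $\eta$, and agent 2 those
obtained with $-\eta$. At their respective states $\tilde x_{k,0}$, each agent's
own cost is minimized by its plan $k$. The two plans have the same equilibrium
$\tilde z_k$, so together they are the unique solution of Problem~1. Start the
agents at their states $\tilde x_{1,0}$. By induction, the exact scheme selects
plan $k+1$ at time $t_k$, for all $k$ in case 1) and for $k\le\bar k$ in
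case 2).

In case 1), the trajectory is periodic. At each $t_k$, the two states have
opposite nonzero components on the additional axes, so $x_1(t_k)\ne x_2(t_k)$.
In case 2), $\J^\star(t_k)=2\|\tilde w_{k+1}\|_M^2>0$. By \eqref{size},
$\J^\star(t_{\bar k})/\J^\star(t_0)\to|\lambda|^{2\bar k}>\rho^{2\bar k}$ as
$\eta\to0$, which proves the claim for small $\eta$.

It remains to treat case 2) when $r_\circ=\spr(S)=\spr(F)^{\dt}$. Take
$\nu=2$, an $F$-invariant ellipsoid $\mathcal B\subset\R^{n\times2}$ centered at
the origin, $\Omega_i=\mathcal B\times\{\mathbf 0\}$ and
$\mathcal C_i=\{(x,Kx):x\in\mathcal B\}$. The only feasible input is $u=Kx$.
Let the two columns of each initial state be the real and imaginary parts of a
small eigenvector of $F$ whose eigenvalue has modulus $\spr(F)$. Then
$\J^\star(t_k)=r_\circ^{2k}\J^\star(t_0)>0$, and the claim follows from
$\rho<r_\circ$.\qed

\end{document}
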